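# AN INERTIAL TSENG ALGORITHM WITH CELL SEARCH FOR WEAKLY CONTINUOUS QUASIMONOTONE VARIATIONAL INEQUALITY AND FIXED POINT PROBLEMS WITHOUT A MINTY CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a solution of a quasimonotone variational inequality that is also a fixed point of a demimetric mapping $T$ in a real Hilbert space. The usual convergence proofs need a common solution that satisfies the Minty (dual) inequality. We combine inertial Tseng cuts with a search through convex cells and prove strong convergence as soon as any common solution exists. We assume that the operator is continuous and sequentially weakly continuous, that $I-T$ is closed at zero, and that the cells are fine enough for a modulus of weak continuity of the operator. Such cells always exist. We also show that prior information on the operator is needed in general. For Lipschitz, sequentially weakly continuous, quasimonotone operators, a method that only evaluates the operator can solve all solvable problems over a given feasible set if and only if that set is boundedly compact. Randomization does not change this.

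*2020 Mathematics Subject Classification:* 47H09, 47J20, 47J25, 65K15.

*Keywords:* Fixed point, Hilbert space, Minty solution, quasimonotone, strong convergence, variational inequality.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, and let $A:H\to H$ be continuous. The variational inequality problem (VIP), which goes back to Fichera [6] and Stampacchia [20], asks for $x\in C$ with
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.1}$$
Its Minty, or dual, problem asks for $x\in C$ with
$$\langle Ay,y-x\rangle\ge0,\quad\forall y\in C.\tag{1.2}$$
We write $VI(C,A)$ and $S_D$ for the two solution sets. They coincide when $A$ is pseudomonotone. When $A$ is only quasimonotone, $S_D$ can be empty although (1.1) is solvable.

Korpelevich's extragradient method [13] solves monotone Lipschitz problems with two projections per iteration. Tseng [23] replaced the second projection by an explicit correction:
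$$y_n=P_C(x_n-\lambda_nAx_n),\qquad x_{n+1}=y_n-\lambda_n(Ay_n-Ax_n).\tag{1.3}$$
Liu and Yang [14] proved weak convergence of (1.3), with self-adaptive stepsizes, for quasimonotone, Lipschitz, sequentially weakly continuous operators having finitely many zeros in $C\setminus S_D$. Wang, Liu and Yang [24] relaxed the finiteness condition and obtained strong convergence under an additional growth condition. Recent inertial variants appear in [17, 18]. Methods that accumulate cutting half-spaces need no monotonicity at all [4, 5, 25]. These results for quasimonotone and nonmonotone problems all assume that a Minty solution exists.

Now let $T:C\to C$ have fixed point set $F(T)$, and consider the problem of finding
$$x\in\Gamma:=F(T)\cap VI(C,A).\tag{1.4}$$
Takahashi and Toyoda [22] treated (1.4) for inverse strongly monotone $A$. Yin, Wu and Wen [26] studied weak convergence for quasimonotone $A$. For demimetric $T$ and a contraction $f$, Kajola, Narain and Maharaj [10] used inertial extrapolation (see [1]) and proposed
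$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ z_n=y_n-\lambda_n(Ay_n-Aw_n),\\ x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big((1-\beta_n)z_n+\beta_nTz_n\big).\end{cases}\tag{1.5}$$
Their Theorem 3.7 asserts strong convergence to $p=P_\Gamma f(p)$ whenever $A$ is quasimonotone, Lipschitz and sequentially weakly continuous and $\Gamma\ne\emptyset$. Its proof also uses demiclosedness of $I-T$. However, [10, Lemma 3.5] applies (1.2) to an arbitrary point of $\Gamma$, and Example 4.1 below shows that the assertion fails. The usual remedy is to assume $F(T)\cap S_D\neq\emptyset$. This leaves the question whether $\Gamma\ne\emptyset$ is enough for some other method.

We answer this question for continuous quasimonotone $A$ and demimetric $T$ with $I-T$ closed at zero.

1. If $A$ is sequentially weakly continuous and $\Gamma\neq\emptyset$, Algorithm 3.3 converges strongly to a point of $\Gamma$, provided that its *mesh* of convex cells is fine for $A$ (Theorem 3.7). A fine mesh always exists and does not depend on $T$ or $f$. No Minty solution, Lipschitz condition or restriction on the zeros of $A$ is needed.
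2. If $C$ is boundedly compact, one mesh serves all operators that are Hölder continuous on bounded sets (Corollary 3.8).
3. If $C$ is not boundedly compact, no method that only evaluates $A$ solves all the problems considered in [10], even weakly and even with a fixed positive probability (Theorem 3.10).

To our knowledge, these are the first results that settle (1.4) for this class of operators without a Minty condition. They concern convergence only. Our algorithm accumulates cuts and may examine very many cells, and we claim no rate.

Several ingredients are known. Our Tseng steps use the separating direction of [19] and the stepsizes of [14], within the shrinking projection method [21] in its viscosity form [12]. This part is close to [5, 25]. Complete search in Hilbert space was used for approximate global optimization in [8]. Our way of forcing norm convergence of the search is modelled on the low basis theorem [2, 9]; see [16] for effective weak compactness in fixed point theory. The negative result uses the idea of a resisting oracle [15], and it has a counterpart in computability theory in [3, Lemma 14.21].

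Section 2 collects definitions and lemmas. Section 3 contains the algorithm, its convergence and the negative result. Section 4 gives examples.

## 2. Preliminaries

The symbols $\to$ and $\rightharpoonup$ stand for strong and weak convergence, and $\mathbb N=\{1,2,\dots\}$. We fix $u\in C$, put $B_r=\{x:\|x-u\|\le r\}$, and set $d(u,\emptyset)=\infty$. The set $C$ is *boundedly compact* if every $C\cap B_r$ is compact.

For a nonempty closed convex set $D$, the projection $P_Dx$ is the point of $D$ characterized by $\langle x-P_Dx,y-P_Dx\rangle\le0$ for all $y\in D$. The mapping $P_D$ is nonexpansive, and
$$\|y-P_Dx\|^2\le\|y-x\|^2-\|P_Dx-x\|^2,\quad\forall y\in D.\tag{2.1}$$

We use the following notions.

(a) $A$ is *quasimonotone* if $\langle Ax,y-x\rangle>0$ implies $\langle Ay,y-x\rangle\ge0$ for all $x,y\in H$. It is *pseudomonotone* if the same conclusion follows from $\langle Ax,y-x\rangle\ge0$.

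(b) $A$ is *sequentially weakly continuous* if $x_n\rightharpoonup x$ implies $Ax_n\rightharpoonup Ax$.

(c) $T$ is *$\eta$-demimetric*, where $\eta<1$, if $\emptyset\ne F(T)\subset W(v)$ for all $v\in C$, with
$$W(v):=\Big\{x\in H:\langle v-x,v-Tv\rangle\ge\frac{1-\eta}{2}\|v-Tv\|^2\Big\}.$$
In this case $F(T)=C\cap\bigcap_{v\in C}W(v)$ is closed and convex.

(d) $I-T$ is *closed at zero* if $v_n\to p$ and $v_n-Tv_n\to0$ imply $p\in F(T)$. This holds if $T$ is continuous or $I-T$ is demiclosed at zero.

Every operator $Ax=g(x)e$ with $g\ge0$ and $e\in H$ is quasimonotone, because $\langle Ax,y-x\rangle>0$ forces $\langle e,y-x\rangle>0$.

Put
$$\Gamma_D=F(T)\cap S_D,\qquad\Gamma_0=\{x\in F(T):Ax=0\}.$$
The first two lemmas are known (for the first, compare [7, 25]), and we include the short proofs.

**Lemma 2.1.** *If $A:H\to H$ is continuous and quasimonotone, then $\Gamma=\Gamma_D\cup\Gamma_0$.*

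*Proof.* Clearly $\Gamma_0\subset\Gamma$. If $q\in S_D$ and $y\in C$, then $\langle A(q+t(y-q)),y-q\rangle\ge0$ for $0<t\le1$. Letting $t\to0$ gives $q\in VI(C,A)$.

Conversely, let $q\in\Gamma$ with $Aq\ne0$, and let $y\in C$. For $t>0$ and $y_t=y+tAq$ we have $\langle Aq,y_t-q\rangle\ge t\|Aq\|^2>0$. Hence $\langle Ay_t,y_t-q\rangle\ge0$. Letting $t\to0$ gives $q\in S_D$. ∎

**Lemma 2.2.** *Let $D_1\supset D_2\supset\cdots$ be closed convex sets with $\sup_kd(u,D_k)<\infty$. Then $D=\bigcap_kD_k\neq\emptyset$, and $P_{D_k}x\to P_Dx$ for every $x\in H$.*

*Proof.* The numbers $d(x,D_k)$ are nondecreasing and bounded, so $\{P_{D_k}x\}$ is Cauchy by (2.1). Its limit lies in $D$, at distance $\lim_kd(x,D_k)\le d(x,D)$ from $x$. ∎

**Lemma 2.3.** *Let $T$ be $\eta$-demimetric with $I-T$ closed at zero. If $v_k\in C$, $v_k\to p$ and $p\in W(v_k)$ for all $k$, then $p\in F(T)$.*

*Proof.* The Cauchy–Schwarz inequality gives $\|v_k-Tv_k\|\le\frac2{1-\eta}\|v_k-p\|\to0$. ∎

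**Definition 2.4.** A *mesh* $\mathcal M$ assigns to each $j\in\mathbb N$ and each $e\in H$ with $\|e\|\le1$ a finite ordered list $\mathcal M_j(e)$ of closed convex subsets of $C$, called *cells*.

The mesh is *fine for $A$* if, for all $j$ and $e$, the cells of $\mathcal M_j(e)$ cover $C\cap B_j$, and $|\langle Ax-Ay,e\rangle|\le1/j$ whenever $x$ and $y$ lie in the same cell.

The mesh *resolves* a zero $q\in C$ of $A$ *at index $j$* if, for every $e$, some cell $E\in\mathcal M_j(e)$ contains $q$ and satisfies
$$\langle Ax,e\rangle\le1/j\quad\text{for all }x\in E\text{ with }\|x-u\|\le\|q-u\|.\tag{2.2}$$

A fine mesh resolves every zero $q\in C$ at every index $j\ge\|q-u\|$.

Given a bounded linear operator $Q$ on $H$, we call $A$ *$Q$-Hölder* if on each bounded subset of $C$ it satisfies $\|Ax-Ay\|\le L\|Q(x-y)\|^\alpha$. The constants $L,\alpha>0$ may depend on the subset.

**Lemma 2.5.**

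(i) *Every sequentially weakly continuous operator has a fine mesh.*

(ii) *Let $Q$ be bounded and linear, with $Q(C\cap B_j)$ relatively compact for all $j$. There is a mesh, depending only on $C$, $u$ and $Q$, that resolves each zero in $C$ of each $Q$-Hölder operator at all large indices.*

*Proof.* (i) Fix $j$ and $e$. Put $K=C\cap B_j$ and $\varphi(x)=\langle Ax,e\rangle$. For closed $Z\subset\mathbb R$, the set $K\cap\varphi^{-1}(Z)$ is weakly sequentially compact, hence weakly compact by the Eberlein–Šmulian theorem. So $\varphi|_K$ is weakly continuous. Each $a\in K$ therefore has a weak neighbourhood in $K$ of the form
$$\{x\in K:|\langle x-a,h_i\rangle|\le1,\ i=1,\dots,N\}$$
on which $|\varphi-\varphi(a)|\le1/(2j)$. These sets are closed and convex. Since $K$ is weakly compact, finitely many of them cover it, and we take these as the cells.

(ii) Use the cells $\{x\in C:\|Qx-a\|\le2^{-j}\}$, where $a$ runs through a finite $2^{-j}$-net of $Q(C\cap B_j)$. Let $q\in C$ be a zero of $A$, and take the constants $L,\alpha$ for $C\cap B_{\|q-u\|}$. For $j\ge\|q-u\|$, some cell $E$ contains $q$. The points $x$ in (2.2) then satisfy $\|Ax\|\le L2^{(1-j)\alpha}$, which is at most $1/j$ for large $j$. ∎

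**Remark 2.6.** A fine mesh expresses a modulus of weak continuity. In $\ell^2$, for instance, cut $C\cap B_j$ into cells by a grid of width $1/N$ in the first $N$ coordinates. If $A$ is sequentially weakly continuous, these cells have the required property for all $N$ beyond some $N(j,e)$. Otherwise there would be bounded sequences with $x_n-y_n\rightharpoonup0$ and $|\langle Ax_n-Ay_n,e\rangle|>1/j$, and a weakly convergent subsequence would give a contradiction.

## 3. Main result

We work under the following conditions.

**Assumption 3.1.**

- (A1) $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $u\in C$.
- (A2) $f:C\to C$ is a contraction with constant $\kappa\in[0,1)$.
- (A3) $T:C\to C$ is $\eta$-demimetric, and $I-T$ is closed at zero.
- (A4) $A:H\to H$ is quasimonotone and continuous.
- (A5) $\Gamma=F(T)\cap VI(C,A)\ne\emptyset$.

**Assumption 3.2.**

- (C1) $\{\theta_k\}$ is a bounded real sequence.
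- (C2) $\lambda_1>0$, $\mu\in(0,1)$, $\delta_k\ge0$ and $\sum_k\delta_k<\infty$.
- (C3) $\rho\in(0,1]$, and $\mathcal M$ is a mesh.

By Lemma 2.1, common solutions are of two kinds. Tseng cuts retain $\Gamma_D$ but may remove $\Gamma_0$. We therefore supplement them with a search for points of $\Gamma_0$.

**The search at level $m\in\mathbb N$.** We define a rooted tree $\mathcal T_m$. Each node carries a nonempty closed convex set $D\subset C$, a radius $t$, and the *point* $v=P_Du$. The root has depth $0$, with $D=C$ and $t=m\rho$.

At a node of depth $l$, put $e=Av/\max\{1,\|Av\|\}$. The *candidates* of this node are the pairs
$$(t',E),\qquad t'\in\{t-2^{-l-1}m\rho,\ t\},\quad E\in\mathcal M_{m+l}(e).$$
Those with the smaller radius are listed first, and ties follow the order of the mesh. A candidate is *accepted* if $D'=D\cap W(v)\cap E$ is nonempty and $v'=P_{D'}u$ satisfies
$$\|v'-u\|\le t',\qquad\langle Av',e\rangle\le\frac1{m+l}.\tag{3.1}$$
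Each accepted candidate defines its own child, which carries $D'$ and $t'$.

The search starts at the root and proceeds depth first. One *search step* tests the first untested candidate of the current node. It moves to the corresponding child if the candidate is accepted, and stays in place otherwise. If no untested candidate remains, the step moves to the parent. If this happens at the root, the search *fails*.

**Algorithm 3.3.** Inertial Tseng method with cell search.

**Initialization:** Set $x_0=u$, $C_1=C$ and $k=m=1$.

**Iterative steps:** For $n=1,2,\dots$, obtain $p_n$ by one of the following two steps.

*Tseng step.* If $d(u,C_k)\le m\rho$, compute
$$\begin{cases}x_k=P_{C_k}f(x_{k-1}),\\ w_k=x_k+\theta_k(x_k-x_{k-1}),\\ y_k=P_C(w_k-\lambda_kAw_k),\\ z_k=y_k-\lambda_k(Ay_k-Aw_k),\\ C_{k+1}=\{x\in C_k\cap W(x_k):\langle w_k-z_k,x-y_k\rangle\le0\},\end{cases}\tag{3.2}$$
and
$$\lambda_{k+1}=\begin{cases}\min\Big\{\dfrac{\mu\|w_k-y_k\|}{\|Aw_k-Ay_k\|},\ \lambda_k+\delta_k\Big\},&Aw_k\ne Ay_k,\\ \lambda_k+\delta_k,&\text{otherwise.}\end{cases}\tag{3.3}$$
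Set $p_n=x_k$ and increase $k$ by one.

*Search step.* If $d(u,C_k)>m\rho$, perform the next step of the search at level $m$, and let $p_n$ be the point of the current node. If the search fails, increase $m$ by one.

**Remark 3.4.** Each iteration needs at most two new values of $A$. Unlike the inertial parameters in [10], the $\theta_k$ need not be damped. The radii do not enter the sets $D$. They only prune the tree, which keeps the points of unsuccessful branches close in norm to the eventual limit.

**Lemma 3.5.** *Under Assumptions 3.1 and 3.2, every $C_k$ contains $\Gamma_D$. If there are infinitely many Tseng steps and $\sup_kd(u,C_k)<\infty$, then $x_k\to p\in\Gamma$ and*
$$\langle f(p)-p,q-p\rangle\le0,\quad\forall q\in\Gamma_D.\tag{3.4}$$

*Proof.* Let $q\in\Gamma_D$. Then $q\in W(x_k)$. The projection inequality and (1.2) give
$$\langle w_k-\lambda_kAw_k-y_k,q-y_k\rangle\le0,\qquad\lambda_k\langle Ay_k,q-y_k\rangle\le0.$$
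Their sum is $\langle w_k-z_k,q-y_k\rangle\le0$. Induction gives $q\in C_k$.

For the second assertion, Lemma 2.2 shows that $C_\infty=\bigcap_kC_k$ is nonempty. Let $p$ be the fixed point of the contraction $P_{C_\infty}f$. It satisfies (3.4), since $\Gamma_D\subset C_\infty$. Moreover,
$$\|x_k-p\|\le\kappa\|x_{k-1}-p\|+\|P_{C_k}f(p)-P_{C_\infty}f(p)\|.$$
The last term tends to zero by Lemma 2.2. Hence $x_k\to p$, and $w_k\to p$ by (C1). Lemma 2.3 gives $p\in F(T)$.

The stepsizes are positive, and $\lambda_k+\sum_{i\ge k}\delta_i$ is nonincreasing. Thus $\lambda_k\to\lambda\ge0$, and by continuity $y_k\to y:=P_C(p-\lambda Ap)$.

*Case 1: $\lambda>0$.* By (3.3), $\lambda_{k+1}\|Aw_k-Ay_k\|\le\mu\|w_k-y_k\|$. So $\lambda\|Ap-Ay\|\le\mu\|p-y\|$. Passing to the limit in $\langle w_k-z_k,p-y_k\rangle\le0$, we obtain
$$\|p-y\|^2\le\lambda\langle Ap-Ay,p-y\rangle\le\mu\|p-y\|^2.$$
Therefore $p=P_C(p-\lambda Ap)$, that is, $p\in VI(C,A)$.

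*Case 2: $\lambda=0$.* Now $y=p$, and $\lambda_{k+1}<\lambda_k$ for infinitely many $k$. For those $k$, the minimum in (3.3) equals its first entry, so
$$\frac{\|w_k-y_k\|}{\lambda_k}\le\frac{\|Aw_k-Ay_k\|}{\mu}\to0.$$
For $x\in C$, the projection inequality gives
$$\langle Aw_k,x-y_k\rangle\ge\lambda_k^{-1}\langle w_k-y_k,x-y_k\rangle.$$
The limit along those $k$ is $\langle Ap,x-p\rangle\ge0$. ∎

**Lemma 3.6.** *Let Assumptions 3.1 and 3.2 hold, and fix $m$.*

(i) *If some $q\in\Gamma_0\cap B_{m\rho}$ is resolved at all indices $j\ge m$, the search at level $m$ never fails.*

(ii) *If this search never fails, the points of its current nodes converge strongly to a point of $\Gamma_0\cap B_{m\rho}$.*

*Proof.* Each node has finitely many candidates. Thus the search leaves a finite subtree after finitely many steps. It never leaves an infinite subtree that it has entered, since it backtracks from a node only after visiting all its descendants. In particular, it never fails if and only if $\mathcal T_m$ is infinite.

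(i) Consider a node of depth $l$ with $q\in D$ and $t=m\rho$. The root is such a node. Choose a cell $E\in\mathcal M_{m+l}(e)$ that contains $q$ and satisfies (2.2). Then $q\in D'=D\cap W(v)\cap E$, so
$$\|v'-u\|\le\|q-u\|\le m\rho.$$
By (2.2), the candidate $(m\rho,E)$ is accepted, and the child is a node of the same kind. Hence $\mathcal T_m$ is infinite.

(ii) Let $s_0$ be the root, and let $s_{l+1}$ be the first child of $s_l$ that has infinitely many descendants. For each $l$, from some step onward the current node is $s_l$ or a descendant of $s_l$. Write $D_l,t_l,v_l,e_l$ for the data of $s_l$, and $E_l$ for the cell leading to $s_{l+1}$.

The sets $D_l$ and radii $t_l$ are nonincreasing, and $\|v_l-u\|\le t_l\le m\rho$. By Lemma 2.2, $v_l\to p\in\bigcap_lD_l$, and
$$\|v_l-u\|\le\|p-u\|\le t_l.\tag{3.5}$$
Since $p\in W(v_l)$ for all $l$, Lemma 2.3 gives $p\in F(T)$. Letting $l\to\infty$ in $\langle Av_{l+1},e_l\rangle\le1/(m+l)$ gives
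$$\frac{\|Ap\|^2}{\max\{1,\|Ap\|\}}\le0.$$
So $p\in\Gamma_0\cap B_{m\rho}$.

It remains to control the nodes off this branch. Put $\gamma_l=2^{-l}m\rho$. We claim that
$$t_l-\gamma_l\le\|p-u\|,\quad\forall l\ge0.\tag{3.6}$$
For $l=0$ the left side is zero. Assume (3.6) for $l$. If $t_{l+1}=t_l-\gamma_{l+1}$, then $t_{l+1}-\gamma_{l+1}=t_l-\gamma_l$, and (3.6) holds for $l+1$.

Suppose instead that $t_{l+1}=t_l$ and that (3.6) fails for $l+1$. Then $t':=t_l-\gamma_{l+1}>\|p-u\|$. Starting at $s_l$, choose successively the candidates
$$(t',E_l),\ (t',E_{l+1}),\ (t',E_{l+2}),\dots.$$
The sets, points and directions of nodes do not depend on the radii. These choices therefore reproduce $D_i,v_i,e_i$ for all $i>l$, and they are all accepted by (3.5). So $s_l$ has a child that precedes $s_{l+1}$ and has infinitely many descendants. This contradiction proves (3.6).

By (3.5) and (3.6), $t_l\to\|p-u\|$. The point $v$ of $s_l$, or of any descendant of $s_l$, lies in $D_l\cap B_{t_l}$. So (2.1) yields
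$$\|v-p\|\le\big(t_l^2-\|v_l-u\|^2\big)^{1/2}+\|v_l-p\|.$$
The right side tends to zero as $l\to\infty$, which proves (ii). ∎

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, together with one of the following conditions:*

(a) *$A$ is sequentially weakly continuous, and $\mathcal M$ is any mesh that is fine for $A$ (one exists by Lemma 2.5);*

(b) *$\mathcal M$ resolves some point of $\Gamma_0$ at all large indices;*

(c) *$\Gamma_D\ne\emptyset$, and $\mathcal M$ is arbitrary.*

*Then the sequence $\{p_n\}$ of Algorithm 3.3 converges strongly to a point $p\in\Gamma$. Moreover:*

(i) *If $p\in\Gamma_D$, only finitely many search steps occur, and $p=P_{\Gamma_D}f(p)$. In particular, $p=P_\Gamma f(p)$ whenever $\Gamma=\Gamma_D$, for example when $A$ is pseudomonotone or has no zero in $F(T)$.*

(ii) *If (a) holds and $f\equiv u$, then $\|p-u\|\le d(u,\Gamma)+\rho$.*

*Proof.* By (A5) and Lemma 2.1, condition (a) implies (b) or (c).

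We first show that the level $m$ stays bounded. Under (c), take $q\in\Gamma_D$. Lemma 3.5 gives $d(u,C_k)\le\|q-u\|$, so no search step occurs at a level with $m\rho\ge\|q-u\|$. Under (b), Lemma 3.6(i) shows that the search cannot fail at any sufficiently large level. In both cases $m$ has a final value $m^*$.

Suppose that no search step occurs at level $m^*$. Then all but finitely many steps are Tseng steps, and $d(u,C_k)\le m^*\rho$ for all $k$. By Lemma 3.5, $p_n\to p\in\Gamma$ and (3.4) holds.

Suppose that a search step does occur at level $m^*$. Search steps do not change $C_k$, so all later steps are search steps at this level. That search never fails. By Lemma 3.6(ii), $p_n\to p\in\Gamma_0\subset\Gamma$, and
$$\|p-u\|\le m^*\rho<d(u,C_k)\le d(u,\Gamma_D).\tag{3.7}$$

If $p\in\Gamma_D$, then (3.7) excludes the second case, and (3.4) gives (i).

For (ii), let $f\equiv u$. Then $x_k=P_{C_k}u$, so $\|p-u\|\le m^*\rho$ in both cases. This suffices if $m^*=1$. Otherwise the search at level $m=m^*-1$ was started and failed. Since it was started, $\Gamma_D\cap B_{m\rho}=\emptyset$. Since $m\rho\le m$, the fine mesh resolves every zero in $C\cap B_{m\rho}$ at all $j\ge m$. Lemma 3.6(i) then shows that $\Gamma_0\cap B_{m\rho}=\emptyset$. By Lemma 2.1,
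$$d(u,\Gamma)\ge(m^*-1)\rho\ge\|p-u\|-\rho.\qquad∎$$

Lemmas 2.1 and 2.5(ii), with cases (b) and (c) of the theorem, give meshes that serve whole classes of operators.

**Corollary 3.8.** *Let $Q$ be a compact linear operator, or let $C$ be boundedly compact and $Q=I$. Use the mesh of Lemma 2.5(ii). Under Assumptions 3.1 and 3.2, Algorithm 3.3 converges strongly to a point of $\Gamma$ whenever $A$ is $Q$-Hölder. The Hölder constants and exponents need not be known.*

We now show that prior information on $A$ cannot be dropped in general.

Fix $C$ and $T$. A *method* draws a seed $\omega$ from a probability space. At each time $n$ it chooses a point of $H$, receives the value of $A$ there, and returns a point $p_n\in H$. Its choices and outputs are arbitrary functions of $\omega$ and of the values received so far. We require only that $\langle p_n,h\rangle$ be measurable in $\omega$ for each $A$ and each $h\in H$. Deterministic methods are included. A run *succeeds* if $\{p_n\}$ converges weakly to a point of $\Gamma$.

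**Lemma 3.9.** *Suppose that $C$ is not boundedly compact. There are $b\in C$, a unit vector $e$ and $r>0$, with $b+4re\in C$, having the following property. Given $R\in\mathbb N$, put*
$$\xi(x)=\langle x-b,e\rangle,\qquad\tau=r/R,\qquad c_a=r+a\tau\quad(1\le a\le R).$$
*Then there are weakly continuous, $1$-Lipschitz functions $g_{a,\beta}:H\to[0,\infty)$, indexed by $a$ and by the subsets $\beta\subset\mathbb N$, such that:*

(G1) *If $\beta$ is finite, $g_{a,\beta}$ has no zero. If $\beta$ is infinite, it has a zero in $C$, and all its zeros satisfy $|\xi(x)-c_a|\le\tau/3$.*

(G2) *For each finite $s\subset\mathbb N$ and $x\in H$, and all large $N$, we have $g_{a,\beta}(x)=g_{a,s}(x)$ whenever $\beta\cap[1,N]=s$.*

*The same holds for every $C$ with at least two points if "$1$-Lipschitz" is replaced by "uniformly continuous".*

*Proof.* Take a bounded sequence in $C$ with no strongly convergent subsequence. A subsequence converges weakly to some $b\in C$ and stays at distance at least $4r>0$ from $b$. Normalizing the differences and using convexity, we obtain unit vectors $d_0,d_1,\dots$ with $d_i\rightharpoonup0$ and $b+4rd_i\in C$. Set $e=d_0$.

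Write $\beta=\{i_1<i_2<\cdots\}$. For integers $0\le k\le|\beta|$, define
$$b_k=b+c_ae+\tau\sum_{l=1}^k4^{-l}d_{i_l},$$
$$\phi_0(x)=|\xi(x)-c_a|-\frac\tau3,\qquad\phi_k(x)=\frac\tau2\,4^{-k}-\langle x-b_{k-1},d_{i_k}\rangle\quad(k\ge1),$$
$$h_k=\max\{\tau4^{-k-2},\phi_0,\dots,\phi_k\},\qquad g_{a,\beta}=\inf_kh_k.$$
Each $h_k$ is positive, weakly continuous and $1$-Lipschitz. For $l\ge k$ we have $h_l\ge h_k-\tau4^{-k-2}$. So $g_{a,\beta}$ is a finite minimum, or a uniform limit of finite minima, of the $h_k$. It is therefore weakly continuous and $1$-Lipschitz.

If $\beta$ is finite, then $g_{a,\beta}\ge\tau4^{-|\beta|-2}>0$. In all cases $g_{a,\beta}\ge\phi_0$, which locates the zeros. Let $\beta$ be infinite. The coefficients in $b_k-b$ are positive with sum less than $4r$, so $b_k\in C$ and $b_\infty=\lim_kb_k\in C$. We have $|\xi(b_\infty)-c_a|\le\tau/3$ and
$$\langle b_\infty-b_{k-1},d_{i_k}\rangle\ge\tau4^{-k}-\tau\sum_{l>k}4^{-l}=\frac23\,\tau4^{-k}.$$
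Thus $\phi_k(b_\infty)\le0$ for all $k$, and $g_{a,\beta}(b_\infty)=0$. This proves (G1).

For (G2), let $s=\{i_1,\dots,i_k\}$ and $\beta\cap[1,N]=s$, with $\beta\ne s$. The point $b_k$ and the functions $h_0,\dots,h_k$ depend only on $s$, while $i_{k+1}>N$. Since $d_i\rightharpoonup0$, for large $N$ we have
$$\phi_{k+1}(x)=2\tau4^{-k-2}-\langle x-b_k,d_{i_{k+1}}\rangle\ge\tau4^{-k-2}.$$
Then $h_l(x)\ge h_k(x)$ for all $l>k$, which proves (G2).

For the last assertion, choose distinct points $b$ and $b+4re$ of $C$. Fix $a$ and put $J_\emptyset=[c_a-\tau/3,c_a+\tau/3]$. Recursively, for each finite $s$, choose pairwise disjoint nonempty open intervals $U_{s\cup\{i\}}\subset J_s$ for $i>\max s$, where $\max\emptyset=0$. Inside each $U_{s'}$ choose a nondegenerate compact interval $J_{s'}$. Let $\psi_{s'}:\mathbb R\to[0,1]$ be continuous, equal to $1$ on $J_{s'}$ and to $0$ outside $U_{s'}$. Set
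$$g_{a,\beta}(x)=1-\sum_{k=1}^{|\beta|}2^{-k}\psi_{\{i_1,\dots,i_k\}}(\xi(x)).$$
This function is nonnegative, uniformly continuous and weakly continuous. It can vanish only if $\beta$ is infinite and $\xi(x)\in J_\emptyset$. For infinite $\beta$, it vanishes at $b+te\in C$, where $t\in\bigcap_kJ_{\{i_1,\dots,i_k\}}$. This gives (G1). Property (G2) holds because $\xi(x)$ lies in at most one of the intervals $U_{s\cup\{i\}}$. ∎

**Theorem 3.10.** *Suppose that $C$ is not boundedly compact. There is a metric projection $T$ of $C$ onto a closed convex subset with the following property. For every method and every $\varepsilon>0$, there is a quasimonotone, $1$-Lipschitz, sequentially weakly continuous $A:H\to H$ with $\Gamma\neq\emptyset$ on which the method succeeds with outer probability less than $\varepsilon$.*

*With "uniformly continuous" in place of "$1$-Lipschitz", this holds for every $C$ with at least two points.*

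*Proof.* We use the notation of Lemma 3.9. Let $T$ be the projection onto $\{x\in C:\xi(x)\ge r\}$. It is nonexpansive and $(-1)$-demimetric. Choose an integer $\nu>3/\varepsilon$ and put $R=2^\nu$.

Let $X=(\{0,1\}^{\mathbb N})^R$ be the compact metrizable space of tuples $\beta=(\beta^1,\dots,\beta^R)$ of subsets of $\mathbb N$. Call a tuple *finite* if all its coordinates are finite sets. Define
$$A_\beta x=\Big(\min_{1\le a\le R}g_{a,\beta^a}(x)\Big)e.$$
These operators are quasimonotone and have the required continuity. Testing (1.1) with $y=b$ shows that a point of $F(T)$ belongs to $\Gamma$ if and only if it is a zero of $A_\beta$. By (G1), $\Gamma\ne\emptyset$ whenever $\beta$ is not finite. Also, each $x\in\Gamma$ satisfies $|\xi(x)-c_a|\le\tau/3$ for some $a$ with $\beta^a$ infinite.

The intervals $I_a=(c_a-\tau/2,c_a+\tau/2)$ are pairwise disjoint. For the run on $A_\beta$, put
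$$\pi_{a,N,N'}(\beta)=\mathbb P\big(\xi(p_n)\in I_a\text{ for }N\le n\le N'\big),$$
$$\pi_{a,N}=\inf_{N'\ge N}\pi_{a,N,N'},\qquad\pi_a=\sup_N\pi_{a,N}.$$
Thus $\pi_a$ is the probability that $\xi(p_n)$ eventually stays in $I_a$, and $\sum_a\pi_a\le1$. If the conclusion fails for this method and this $\varepsilon$, then
$$\sum_{a:\ \beta^a\text{ infinite}}\pi_a(\beta)\ge\varepsilon\quad\text{whenever }\beta\text{ is not finite.}\tag{3.8}$$

Each $\pi_{a,N,N'}$ is continuous at every finite tuple $s$. To see this, fix a seed. By (G2), for all $\beta$ close enough to $s$, the operators $A_\beta$ and $A_s$ agree at the first $N'$ points queried in the run on $A_s$. The two runs then coincide up to time $N'$. Dominated convergence, applied along any sequence of tuples tending to $s$, gives the continuity.

Let $Y$ be the set of common continuity points of the countably many functions $\pi_{a,N,N'}$. It is a $G_\delta$ subset of $X$ containing all finite tuples. Each $\pi_{a,N}$ is upper semicontinuous on $Y$.

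For $j=0,\dots,\nu$, we construct:

- a set $L_j\subset\{1,\dots,R\}$ with $2^{\nu-j}$ elements;
- a subspace $X_j\subset X$, obtained by fixing the coordinates outside $L_j$ at finite sets;
- a nonempty relatively open set $O_j\subset X_j$ such that

$$\sum_{a\notin L_j}\pi_a(\beta)\ge\frac{j\varepsilon}3,\quad\forall\beta\in O_j\cap Y.\tag{3.9}$$

Start with $L_0=\{1,\dots,R\}$ and $O_0=X_0=X$. Suppose that stage $j<\nu$ is complete. Finite tuples are dense in $X_j$. So $O_j\cap Y$ is a dense $G_\delta$ subset of $O_j$, and in particular a nonempty Polish space. The tuples whose coordinates in $L_j$ are all infinite form a comeager subset of it. A real upper semicontinuous function on a Polish space is continuous at a comeager set of points (see [11, Section 24]). By Baire's theorem, we can therefore choose $\beta^*\in O_j\cap Y$ whose coordinates in $L_j$ are all infinite and at which all the restrictions $\pi_{a,N}|_{O_j\cap Y}$ are continuous.

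By (3.8), some set $L'$ consisting of half the elements of $L_j$ satisfies $\sum_{a\in L'}\pi_a(\beta^*)\ge\varepsilon/2$. Since $\pi_{a,N}$ increases to $\pi_a$, for some $N$ we have
$$\sum_{a\in L'}\pi_{a,N}(\beta^*)>\varepsilon/3.$$
This inequality persists on $O'\cap Y$ for some relatively open $O'\subset O_j$ containing $\beta^*$. Choose a finite tuple $s\in O'$ and put
$$L_{j+1}=L_j\setminus L',\qquad X_{j+1}=\{\beta\in X_j:\beta^a=s^a\text{ for }a\in L'\},\qquad O_{j+1}=O'\cap X_{j+1}.$$
Then $s\in O_{j+1}$, and (3.9) holds for $j+1$ because $\pi_a\ge\pi_{a,N}$.

Finally, $O_\nu$ contains a finite tuple, which lies in $Y$. At that tuple, (3.9) gives $\sum_a\pi_a\ge\nu\varepsilon/3>1$, a contradiction. ∎

Combining Corollary 3.8 with Theorem 3.10 gives the following characterization.

**Corollary 3.11.** *For a nonempty closed convex set $C\subset H$, the following are equivalent:*

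(i) *$C$ is boundedly compact.*

(ii) *For each $T$ satisfying (A3), some deterministic method converges strongly to a point of $\Gamma$ for every quasimonotone, Lipschitz, sequentially weakly continuous $A$ with $\Gamma\neq\emptyset$.*

(iii) *For each such $T$, there are a method and $\varepsilon>0$ such that the method succeeds with outer probability at least $\varepsilon$ for every such $A$.*

## 4. Examples

The following examples are worked out exactly.

**Example 4.1.** Let $H=C=\mathbb R$, $Ax=|x|$, $T=I$ and $f\equiv-1$. Then $\Gamma=\{0\}$, $S_D=\emptyset$, and the hypotheses of [10, Theorem 3.7] hold.

Run (1.5) from $x_0=x_1=-1$, using the rule (3.3) with $\lambda_1=\mu=1/2$. Take $\alpha_n=1/(n+1)$ and choose the inertia as in [10], with $\theta_n|x_n-x_{n-1}|\le(n+1)^{-2}$. If $x_n\le-1$ and $\lambda_n=1/2$, then
$$w_n\le-\tfrac34,\qquad y_n=\tfrac32w_n,\qquad z_n=\tfrac74w_n<-1.$$
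So $x_{n+1}\le-1$ and $\lambda_{n+1}=1/2$. By induction, the iterates of (1.5) never approach $\Gamma$.

For Algorithm 3.3, take $u=-1$, $\rho=1$, $\theta_k=0$ and the same stepsize parameters. Intervals of length $2^{-j}$ covering $B_j$ form a fine mesh. Two Tseng steps give $C_2=(-\infty,-3/2]$ and $C_3=(-\infty,-9/4]$. Since $d(u,C_3)=5/4>1$, the search at level $1$ begins. As $0\in B_1$, Lemma 3.6 shows that it never fails and that $p_n\to0$.

**Example 4.2.** Let $H=C=\mathbb R$, $Ax=\big||x|-1\big|$, $T=I$ and $f(x)=-x/2$. Then $\Gamma=\{-1,1\}$. For either $p\in\Gamma$, the point of $\Gamma$ nearest to $f(p)$ is $-p$. So $p=P_\Gamma f(p)$ has no solution, and this identity cannot be asserted in Theorem 3.7 without a condition such as $\Gamma=\Gamma_D$.

**Example 4.3.** Let $H=C=\ell^2$ and $Qx=(x_i/i)_{i\ge1}$, and let $e_1$ be the first unit vector. For a nonempty closed set $Z\subset H$, put
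$$Ax=d(Qx,Z)\,e_1.$$
The operator $Q$ is compact, $A$ is quasimonotone, and $\|Ax-Ay\|\le\|Q(x-y)\|$. Here $\Gamma=F(T)\cap Q^{-1}(Z)$. By Corollary 3.8, a single mesh gives strong convergence for all $Z$ and all $T$ satisfying (A3) for which this intersection is nonempty.

If $Z$ is the unit sphere, the zeros of $A$ form the unbounded nonconvex surface $\{x:\|Qx\|=1\}$. Testing (1.2) with $y=-te_1$ for large $t$ shows that $S_D=\emptyset$. The convergence theorems of [14, 17, 18, 24] therefore do not apply to this operator.
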